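\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Assumption}{H.\!\!}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ew}{\mathbb{E}^W}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\X}{X^{\mathscr{G}}}
\newcommand{\aX}{\widetilde X}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\hyp}[1]{\textup{(H.\ref{#1})}}

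\begin{document}

\title[A Supermartingale Proof for Sampled Stochastic Policies]{A Supermartingale Proof of First-order Accuracy for Discretely Sampled Stochastic Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jia, Ouyang and Zhang [arXiv:2503.09981] proved that a diffusion whose actions are drawn from a stochastic policy on a time grid approximates the aggregated dynamics with a weak error of first order in the mesh size. We give a short proof of this theorem under the same hypotheses. We add a small multiple of $1+|x|^q$ to the solution of the Kolmogorov equation, and check that the expectation of the sum decreases from one grid point to the next. The argument rests on It\^o's formula and Fatou's lemma. It needs no moment estimate for either process, no one-step error estimate, and no Gr\"onwall inequality. We also give short proofs of the three companion theorems of that work. They yield a better rate for H\"older coefficients, and strong convergence without exponential moments or any restriction on the grid.
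\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

\subsection*{Stochastic policies in continuous time}
An agent in reinforcement learning (RL) commonly explores its environment by choosing actions at random. For a controlled diffusion, Wang, Zariphopoulou and Zhou \cite{WZZ} model this behavior by averaging the drift and the covariance over the distribution of the action. The resulting \emph{aggregated dynamics} underlie many continuous-time RL algorithms.

\subsection*{Execution on a time grid}
An actual agent draws an action at each point of a grid $\G$ and holds it until the next one. This produces a different process, the \emph{sampled dynamics}. The main theorem of Jia, Ouyang and Zhang \cite[Theorem 4.1]{JOZ} states that, for regular coefficients, the weak error between the two processes is $O(|\G|)$. The volatility may be controlled and degenerate, and the coefficients, actions and test functions may be unbounded.

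Their proof has three stages. First, the moments of the sampled dynamics are bounded uniformly in the grid, by moment inequalities for stochastic integrals and a Gr\"onwall argument with a delayed term \cite[Lemma 3.1]{JOZ}. These bounds and an It\^o expansion give a one-step error estimate \cite[Lemma 6.1]{JOZ}. Finally, the Feynman--Kac formula and another It\^o expansion split the error on each interval into three terms, to which the one-step estimate is applied. We consider two questions:
\begin{description}
\item[Q1] Can the first-order rate be obtained directly, with no preliminary estimates on the processes?
\item[Q2] How much machinery do the other convergence theorems of \cite{JOZ} require?
\end{description}

\subsection*{Our contributions}
\begin{itemize}
\item We prove the first-order theorem at full strength (Theorem \ref{thm:weak}) by exhibiting one explicit supersolution for both dynamics. The whole proof is in Section \ref{sec:proof-weak}. It treats all grids and all times at once, and nothing after that section is needed for it.
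\item We recover the results on H\"older coefficients and on the error conditioned on the sampling noise (Theorems \ref{thm:holder} and \ref{thm:cond}). For H\"older index $l\in(1,2)$, a first-order Taylor expansion raises the rate from $1/(3-l)$ to $l/2$.
\item We prove strong convergence for uncontrolled volatility (Theorem \ref{thm:strong}). A bound on a square function replaces the conditional Orlicz norms and concentration inequalities used in \cite{JOZ}. As a result, the sub-exponential tail condition and the condition on the grid can both be dropped.
\end{itemize}

\subsection*{Our approach}
Let $v$ solve the Kolmogorov equation of the aggregated dynamics with terminal value $f$ at time $t$. For suitable constants $K$, $\mu$ and $q$, we show that the expectation of
\[
u(s,x)=v(s,x)+K|\G|\,e^{\mu(t-s)}(1+|x|^q)
\]
is nonincreasing along the aggregated dynamics, and along the sampled dynamics at the grid points. Since $u(t,\cdot)\ge f$ and $u(0,x_0)=v(0,x_0)+O(|\G|)$, applying this to $\pm f$ proves the theorem.

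To pass from one grid point to the next, we use two corrections that depend on the action being held and vanish when it expires. The first cancels the drift of $v$ up to $O(|\G|)$, and has mean zero when the action is drawn. The second dominates the drift that remains. The corrected function is bounded below, so Fatou's lemma disposes of the stochastic integral. In this way the weight $1+|x|^q$ both absorbs the discretization error and makes moment estimates unnecessary.

\subsection*{Most related works}
The closest work is \cite{JOZ}, to which the model and the four theorems are due, apart from the improvements just listed. We keep from it the function $v$, the cancellation \eqref{eq:center} below, and the use of the Azuma--Hoeffding inequality in Theorem \ref{thm:cond}. None of its lemmas is used.

The devices we combine are classical. The Kolmogorov equation is the standard tool for weak errors of Euler schemes \cite{TT}. The corrections are instances of perturbed test functions and perturbed Lyapunov functions \cite{Kushner}. The use of Fatou's lemma with a Lyapunov function is in the manner of Khasminskii \cite{Khas}, and bounding a discretization error by a comparison function goes back to Gerschgorin \cite{Gersch}. The exponent $(l/2)\wedge1$ is known for the Euler scheme \cite{MZ}. Our contribution to Theorem \ref{thm:weak} is the function \eqref{eq:Phi}, which handles the error and the growth together. We are not aware of an earlier proof along these lines.

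Sampled policies were studied for linear-quadratic problems in \cite{STZ}. A limit theorem for a related grid sampling scheme is proved in \cite{BT}, and strong convergence of a time-discretized model with bounded drift in \cite{CL}. More recently, \cite{PZZ} used Fokker--Planck estimates to obtain nearly linear error bounds for regularized discounted problems, with bounded coefficients, a compact action set and uncontrolled nondegenerate volatility.

\subsection*{Organization of the paper}
Section \ref{sec:setup} defines the two dynamics. Section \ref{sec:results} states the error estimates, and Section \ref{sec:proofs} proves them. The assumptions are numbered as in \cite{JOZ}.

\section{Probabilistic Setup}\label{sec:setup}

\subsection{Aggregated dynamics}
Fix $T>0$, $x_0\in\R^d$ and a $d$-dimensional Brownian motion $W$. Actions belong to a Polish space $(A,d_A)$. We write $|a|$ for the distance from $a\in A$ to a fixed point $a_*\in A$.

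\begin{Assumption}\label{H1}
\begin{enumerate}[(1)]
\item The maps $b:[0,T]\times\R^d\times A\to\R^d$ and $\sigma:[0,T]\times\R^d\times A\to\R^{d\times d}$ are measurable, are Lipschitz in $x$ uniformly in $(t,a)$, and satisfy $|b|+|\sigma|\le C(1+|x|+|a|)$.
\item The policy $\bpi(\dd a|t,x)$ is a probability kernel, and $\int_A|a|^q\bpi(\dd a|t,x)\le C_q(1+|x|^q)$ for each $q\ge2$.
\end{enumerate}
\end{Assumption}

Put $\tilde b=\int_A b\,\dd\bpi$ and $\tilde\sigma=(\int_A\sigma\sigma^\top\dd\bpi)^{1/2}$. Here and below, the policy in such an integral is evaluated at the same time and state as the integrand. The aggregated dynamics are
\begin{equation}\label{eq:agg}
\dd\aX_s=\tilde b(s,\aX_s)\,\dd s+\tilde\sigma(s,\aX_s)\,\dd W_s,\qquad \aX_0=x_0 .
\end{equation}

\begin{Assumption}\label{H2}
Equation \eqref{eq:agg} has a unique strong solution.
\end{Assumption}

\subsection{Sampled dynamics}
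Let $\xi_0,\xi_1,\dots$ be i.i.d.\ random elements of a Borel space $E$, independent of $W$. Let $\phi:[0,T]\times\R^d\times E\to A$ be a measurable map such that $\phi(t,x,\xi_0)$ has law $\bpi(\cdot|t,x)$. We use the completed filtration $\cF_s=\sigma\{(W_r)_{r\le s},(\xi_i)_{i\ge0}\}$, for which $W$ is a Brownian motion.

For a grid $\G=\{0=t_0<\dots<t_n=T\}$, put $h_i=t_{i+1}-t_i$ and $|\G|=\max_ih_i$. The sampled dynamics start at $\X_0=x_0$ and satisfy, on $[t_i,t_{i+1}]$,
\begin{equation}\label{eq:sampled}
\dd\X_s=b(s,\X_s,a_i)\,\dd s+\sigma(s,\X_s,a_i)\,\dd W_s,\qquad a_i=\phi(t_i,\X_{t_i},\xi_i).
\end{equation}
This process is well defined. An SDE with a bounded initial value has a unique strong solution if its coefficients are progressively measurable, uniformly Lipschitz in $x$ and bounded at $x=0$; see, e.g., \cite[Theorem 3.3.1]{Zhang}. One applies this on each interval in turn, on the events $\{|\X_{t_i}|+|a_i|\le k\}$, $k\ge 1$.

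By construction, $\X_{t_i}$ is a function of $(W,\xi_0,\dots,\xi_{i-1})$. Since $\xi_i$ is independent of these variables,
\begin{equation}\label{eq:law}
\PP(a_i\in\cdot\mid W,\xi_0,\dots,\xi_{i-1})=\bpi(\cdot\,|t_i,\X_{t_i}).
\end{equation}

We shall use the generators
\[
\cD=\partial_t+b\cdot\nabla_x+\tfrac12\tr(\sigma\sigma^\top\nabla_x^2),\qquad
\cL=\tilde b\cdot\nabla_x+\tfrac12\tr(\tilde\sigma\tilde\sigma^\top\nabla_x^2).
\]
The operator $\cD$ acts on functions of $(t,x,a)$, with $a$ as a parameter. If $w$ does not depend on $a$, then
\begin{equation}\label{eq:avg}
\int_A\cD w\,\dd\bpi=(\partial_t+\cL)w .
\end{equation}

\section{Error Estimates}\label{sec:results}

\subsection{Weak error}
\subsubsection{Regular coefficients}
Let $C^k_p$ consist of the functions $w(t,x)$ whose derivatives $\partial_t^j\partial_x^\alpha w$, $2j+|\alpha|\le k$, are continuous and satisfy
\[
\|w\|_{C^k_p}\coloneqq\sum_{2j+|\alpha|\le k}\sup_{t,x}\frac{|\partial_t^j\partial_x^\alpha w(t,x)|}{1+|x|^p}<\infty .
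\]
The class $C^{k,0}_p$ of functions $w(t,x,a)$ is defined in the same way, with continuity in $(t,x)$ and with the weight $1+|x|^p+|a|^p$.

\begin{Assumption}\label{H3}
For some $p\ge2$, the following hold.
\begin{enumerate}[(1)]
\item $b$ and $\sigma\sigma^\top$ belong to $C^{2,0}_p$.
\item For all $f\in C^4_p(\R^d)$ and $t\in(0,T]$, the problem
\begin{equation}\label{eq:pde}
(\partial_t+\cL)v=0\quad\text{on }[0,t)\times\R^d,\qquad v(t,\cdot)=f,
\end{equation}
has a solution $v\in C_p^4([0,t]\times\R^d)$ with $\|v\|_{C^4_p}\le C\|f\|_{C^4_p}$, where $C$ is independent of $f$ and $t$.
\end{enumerate}
\end{Assumption}

The following is the main theorem, \cite[Theorem 4.1]{JOZ}, with the dependence on $x_0$ made explicit.

\begin{Theorem}\label{thm:weak}
Assume \hyp{H1}, \hyp{H2} and \hyp{H3}. There is a constant $C$, depending only on $T,b,\sigma,\bpi$ and $p$, such that for every $f\in C^4_p(\R^d)$ and every grid $\G$,
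\[
\sup_{t\in[0,T]}\big|\E[f(\X_t)]-\E[f(\aX_t)]\big|\le C(1+|x_0|^{2p+2})\,\|f\|_{C^4_p}\,|\G| .
\]
\end{Theorem}
\begin{proof}
See Section \ref{sec:proof-weak}.
\end{proof}

\subsubsection{H\"older coefficients}
For noninteger $l>0$, let $\cH^{(l)}$ be the parabolic H\"older space of \cite{LSU}. Thus the derivatives $\partial_t^j\partial_x^\alpha w$ of order $k=2j+|\alpha|<l$ are bounded, are $(l-k)$-H\"older in $x$ if $l-k<1$, and are $(l-k)/2$-H\"older in $t$ if $l-k<2$. The norm $\|w\|^{(l)}$ is the sum of these bounds and H\"older constants, taken uniformly in $a$ when $w$ depends on $a$.

\begin{Assumption}\label{H4}
For some $l\in(0,3)\setminus\{1,2\}$, the functions $b$, $\sigma\sigma^\top$, $\tilde b$ and $\tilde\sigma\tilde\sigma^\top$ belong to $\cH^{(l)}$, and $\tilde\sigma\tilde\sigma^\top$ is uniformly elliptic.
\end{Assumption}

\begin{Theorem}\label{thm:holder}
Assume \hyp{H1}, \hyp{H2} and \hyp{H4}. There is a constant $C$ such that for every $f\in\cH^{(l+2)}(\R^d)$ and every grid $\G$,
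\[
\sup_{t\in[0,T]}\big|\E[f(\X_t)]-\E[f(\aX_t)]\big|\le C\|f\|^{(l+2)}|\G|^{(l/2)\wedge1}.
\]
\end{Theorem}
\begin{proof}
See Section \ref{sec:proof-holder}.
\end{proof}

The exponent agrees with that of \cite[Theorem 4.2]{JOZ} for $l<1$ and for $l>2$. For $1<l<2$ it exceeds the exponent $1/(3-l)$ given there, because $l(3-l)-2=(l-1)(2-l)>0$.

\subsection{Weak error conditioned on the sampling noise}
Write $\Ew=\E[\,\cdot\mid(\xi_i)_{i\ge0}]=\E[\,\cdot\mid\cF_0]$.

\begin{Assumption}\label{H5}
We have $|b|+|\sigma|\le C(1+|x|)$. For some $p'\ge2$, the $C^2_{p'}$ norms of $b(\cdot,\cdot,a)$ and $\sigma\sigma^\top(\cdot,\cdot,a)$ are bounded uniformly in $a$.
\end{Assumption}

\begin{Theorem}\label{thm:cond}
Assume \hyp{H1}, \hyp{H2} and one of the following:
\begin{enumerate}[(a)]
\item \hyp{H3} and \hyp{H5}, in which case put $\|f\|=\|f\|_{C^4_p}$ and $\theta=1$;
\item \hyp{H4}, in which case put $\|f\|=\|f\|^{(l+2)}$ and $\theta=(l/2)\wedge1$.
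\end{enumerate}
There is a constant $C$ such that for every $f$ in the corresponding space, every grid $\G$, $t\in[0,T]$ and $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$,
\[
\big|\Ew[f(\X_t)]-\E[f(\aX_t)]\big|\le C\|f\|\Big(|\G|^\theta+\sqrt{|\G|\ln(2/\varepsilon)}\Big).
\]
\end{Theorem}
\begin{proof}
See Section \ref{sec:proof-holder}.
\end{proof}

Since $|\G|\le T$, this gives both parts of \cite[Theorem 4.3]{JOZ}.

\subsection{Strong convergence}
Suppose now that $\sigma$ does not depend on $a$. As in \cite{JOZ}, we then take $\tilde\sigma=\sigma$ in \eqref{eq:agg}.

\begin{Assumption}\label{H6}
The maps $b$ and $\sigma$ are measurable. Uniformly in $t$, the map $b$ is Lipschitz in $(x,a)$, the map $\sigma$ is Lipschitz in $x$, and $b(t,0,a_*)$ and $\sigma(t,0)$ are bounded. Moreover, for all $z\in E$,
\[
d_A\big(\phi(t,x,z),\phi(s,y,z)\big)\le C\big(|t-s|^{1/2}+|x-y|\big).
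\]
\end{Assumption}

\begin{Theorem}\label{thm:strong}
Assume \hyp{H6}. If $p\ge2$ and $\E[|\phi(0,0,\xi_0)|^p]<\infty$, there is a constant $C$ such that for every grid $\G$,
\[
\E\Big[\sup_{t\in[0,T]}|\X_t-\aX_t|^p\Big]\le C|\G|^{p/2}.
\]
If all moments of $|\phi(0,0,\xi_0)|$ are finite and $\G=\{iT/n\}_{i=0}^n$, then for each $\varepsilon>0$, almost surely, $\sup_{t}|\X_t-\aX_t|\le n^{-1/2+\varepsilon}$ for all large $n$.
\end{Theorem}
\begin{proof}
See Section \ref{sec:proof-strong}.
\end{proof}

This contains \cite[Theorem 4.4]{JOZ}. There $|\phi(t,x,\xi_0)|$ is required to be sub-exponential at one point $(t,x)$, hence by \hyp{H6} at every point, and $|\G|^{1/2}\log(1+n)$ is required to stay bounded.

\section{Proofs of Main Results}\label{sec:proofs}

Write $X=\X$ and $h=|\G|$. Constants never depend on the grid, on $f$ or on $t$.

In Sections \ref{sec:proof-weak} and \ref{sec:proof-holder} we fix $t\in(0,T]$ and $f\ne0$, the other cases being trivial, and let $v$ solve \eqref{eq:pde}. We replace the grid by $(\G\cap[0,t))\cup\{t\}$, which does not change $X$ on $[0,t]$. After relabeling, $t_n=t$ and $h_i\le h$ for all $i$.

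\subsection{Proof of Theorem \ref{thm:weak}}\label{sec:proof-weak}

The only fact we need from stochastic calculus is the following form of the maximum principle. It has no integrability hypothesis, and expectations are understood in $(-\infty,+\infty]$.

\begin{Lemma}\label{lem:fatou}
Let $\Phi:[t_i,t_{i+1}]\times\R^d\times A\to\R$ be measurable, bounded below and of class $C^{1,2}$ in $(s,x)$. If $\cD\Phi\le0$, then
\[
\E[\Phi(t_{i+1},X_{t_{i+1}},a_i)\mid\cF_{t_i}]\le\Phi(t_i,X_{t_i},a_i).
\]
Likewise, if $u\in C^{1,2}([0,t]\times\R^d)$ is bounded below and $(\partial_t+\cL)u\le0$ on $[0,t)\times\R^d$, then $\E[u(t,\aX_t)]\le u(0,x_0)$.
\end{Lemma}

\begin{proof}
Put $Y_s=\Phi(s,X_s,a_i)$. As $a_i$ is $\cF_{t_i}$-measurable, It\^o's formula gives $Y_s\le Y_{t_i}+N_s$ for a continuous local martingale $N$ with $N_{t_i}=0$. Let $\zeta_k$ be the minimum of $t_{i+1}$ and the first time that $|N|=k$. Then $\E[Y_{\zeta_k}\mid\cF_{t_i}]\le Y_{t_i}$, and we let $k\to\infty$ by Fatou's lemma. The same argument applies to $u(s,\aX_s)$.
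\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weak}]
\emph{Step 1: constants.} Put
\[
q=2p+2,\qquad \rho(x)=1+|x|^q,\qquad R(x,a)=\rho(x)+|a|^q .
\]
By \hyp{H3} and the product rule, $\cD v$ is $C^{1,2}$ in $(s,x)$, and both it and its derivatives $\partial_t$, $\nabla_x$, $\nabla_x^2$ are bounded by $C\|f\|_{C^4_p}(1+|x|+|a|)^{2p}$. By \hyp{H1}, $b$ grows at most linearly in $|x|+|a|$, and $\sigma\sigma^\top$ at most quadratically. Hence $\cD^2v=\cD(\cD v)$ and $\cD\rho$ grow with degree at most $q$. Using also the moment condition on $\bpi$, we find constants $\lambda,M,C_0\ge1$ such that, with $K=C_0\|f\|_{C^4_p}$,
\begin{equation}\label{eq:bounds}
|\cD^2v|\le KR,\qquad \cD R=\cD\rho\le(\lambda-1)R,\qquad \int_AR\,\dd\bpi\le M\rho .
\end{equation}
Since $v$ and $\cD v$ grow with degree less than $q$, the functions $v+\kappa\rho$ and $\cD v+\kappa R$ are bounded below for each $\kappa>0$. Finally, \eqref{eq:avg} and \eqref{eq:pde} give
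\begin{equation}\label{eq:center}
\int_A\cD v\,\dd\bpi=0\quad\text{on }[0,t)\times\R^d .
\end{equation}
We define
\[
u(s,x)=v(s,x)+Kh\,e^{\lambda M(t-s)}\rho(x).
\]

\emph{Step 2: the expectation of $u(t_i,X_{t_i})$ is nonincreasing in $i$.}
Fix $i<n$ and put $\kappa=Kh\,e^{\lambda M(t-t_{i+1})}\ge Kh$. For $s\in[t_i,t_{i+1}]$, let $\tau=t_{i+1}-s$ be the time until the action expires, and set
\begin{equation}\label{eq:Phi}
\Phi=v+\kappa\rho+\tau\,\cD v+\kappa(e^{\lambda\tau}-1)R .
\end{equation}
This function is bounded below, because $\Phi\ge(v+\kappa\rho)+\tau(\cD v+\kappa R)$. When we apply $\cD$, the two terms $\pm\cD v$ cancel, and \eqref{eq:bounds} gives
\[
\cD\Phi=\tau\,\cD^2v+\kappa e^{\lambda\tau}(\cD\rho-\lambda R)\le(Kh-\kappa)R\le0 .
\]
At $s=t_{i+1}$ we have $\Phi=u$. At $s=t_i$, by \eqref{eq:center}, \eqref{eq:bounds} and Bernoulli's inequality,
\[
\int_A\Phi\,\dd\bpi\le v+\kappa\big(1+M(e^{\lambda h_i}-1)\big)\rho\le v+\kappa e^{\lambda Mh_i}\rho=u .
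\]
Lemma \ref{lem:fatou}, followed by \eqref{eq:law}, therefore yields
\[
\E[u(t_{i+1},X_{t_{i+1}})]\le\E[\Phi(t_i,X_{t_i},a_i)]\le\E[u(t_i,X_{t_i})].
\]

\emph{Step 3: conclusion.}
Step 2 gives $\E[u(t,X_t)]\le u(0,x_0)$. By \eqref{eq:avg} and \eqref{eq:bounds} we have $\cL\rho\le\lambda M\rho$. Thus $(\partial_t+\cL)u\le0$, and Lemma \ref{lem:fatou} gives $\E[u(t,\aX_t)]\le u(0,x_0)$ as well.

Now $u(t,\cdot)=f+Kh\rho$ dominates $f$, and it dominates $|f|$ up to an additive constant. So for $Z\in\{X,\aX\}$, the variable $f(Z_t)$ is integrable and $\E[f(Z_t)]\le u(0,x_0)$. The same argument applies to $(-f,-v)$, with the same constants. Hence
\begin{equation}\label{eq:final}
\big|\E[f(Z_t)]-v(0,x_0)\big|\le Kh\,e^{\lambda MT}\rho(x_0),\qquad Z\in\{X,\aX\}.
\end{equation}
The theorem follows, with $C=2C_0e^{\lambda MT}$.
\end{proof}

\begin{Remark}
The proof uses the moment condition on $\bpi$ only for $q=2p+2$. The Lipschitz condition in \hyp{H1} serves only to construct $\X$.
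\end{Remark}

\subsection{Proofs of Theorems \ref{thm:holder} and \ref{thm:cond}}\label{sec:proof-holder}

Under \hyp{H4} we use, as does \cite{JOZ}, the Schauder estimate \cite[Chapter IV, Theorem 5.1]{LSU}: for uniformly elliptic $\cL$ with coefficients in $\cH^{(l)}$, problem \eqref{eq:pde} has a solution with $\|v\|^{(l+2)}\le C\|f\|^{(l+2)}$, uniformly in $t\le T$. Both theorems follow from the next lemma.

\begin{Lemma}\label{lem:cond}
In either case of Theorem \ref{thm:cond}, the variables $m_i=h_i\,\Ew[\cD v(t_i,X_{t_i},a_i)]$ satisfy, almost surely,
\begin{equation}\label{eq:cond}
|m_i|\le C\|f\|h_i,\qquad \Big|\Ew[f(X_t)]-\E[f(\aX_t)]-\sum_{i<n}m_i\Big|\le C\|f\|h^\theta .
\end{equation}
\end{Lemma}

\begin{proof}
\emph{Case (a).} Take $\rho(x)=1+|x|^{p+p'+2}$. By \hyp{H5}, the bounds of Step 1 are now uniform in $a$: for some $\lambda\ge1$ and $K=C\|f\|$,
\[
|\cD v|+|\cD^2v|\le K\rho,\qquad \cD\rho\le(\lambda-1)\rho,
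\]
and $v$ and $\cD v$ have lower degree than $\rho$. The function $w=Kh\,e^{\lambda(t-s)}\rho$ satisfies $\cD w\le-Kh\rho$. Hence Lemma \ref{lem:fatou} applies on each interval to $w$ and to $w\pm(v+\tau\cD v)$. We take $\Ew$ and iterate over the intervals. The first choice gives $\Ew[\rho(X_{t_i})]\le e^{\lambda T}\rho(x_0)$, and hence the bound on $m_i$. The other two give
\[
\pm\Big(\Ew[f(X_t)]-v(0,x_0)-\sum_{i<n}m_i\Big)\le w(0,x_0).
\]
We conclude by \eqref{eq:final} with $Z=\aX$.

\emph{Case (b).} Here $b$, $\sigma$ and $\nabla_xv$ are bounded. With $g=\cD v$, It\^o's formula gives $\E[f(\aX_t)]=v(0,x_0)$ and
\begin{equation}\label{eq:ito}
\Ew[f(X_t)]-v(0,x_0)=\sum_{i<n}\int_{t_i}^{t_{i+1}}\Ew[g(s,X_s,a_i)]\,\dd s .
\end{equation}
By the product rule, $\|g\|^{(l)}\le C\|f\|$. This proves the bound on $m_i$. By Taylor's formula it also gives
\[
\big|g(s,y,a)-g(r,x,a)-\nabla_xg(r,x,a)\cdot(y-x)\big|\le C\|f\|\big(|s-r|^\theta+|y-x|^{2\theta}\big),
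\]
where the gradient term is omitted if $l<1$. For $s\in[t_i,t_{i+1}]$, the conditional mean and second moment of $X_s-X_{t_i}$ given $\cF_{t_i}$ are both bounded by $Ch$. Since $\theta\le1$ and $h\le T$, Jensen's inequality yields
\[
\big|\E[g(s,X_s,a_i)\mid\cF_{t_i}]-g(t_i,X_{t_i},a_i)\big|\le C\|f\|h^\theta .
\]
Inserting this in \eqref{eq:ito} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:holder} and \ref{thm:cond}]
The variable $\cD v(t_i,X_{t_i},a_i)$ is a function of $(W,\xi_0,\dots,\xi_i)$. By \eqref{eq:law} and \eqref{eq:center}, it has mean zero given $(W,\xi_0,\dots,\xi_{i-1})$. Integrating out $W$, we see that $m_i$ is a function of $(\xi_0,\dots,\xi_i)$ with mean zero given $(\xi_0,\dots,\xi_{i-1})$. Taking expectations in \eqref{eq:cond} now proves Theorem \ref{thm:holder}.

For martingale differences with $|m_i|\le c_i$, the Azuma--Hoeffding inequality \cite[Corollary 2.20]{Wain} states that $|\sum_im_i|\le(2\ln(2/\varepsilon)\sum_ic_i^2)^{1/2}$ with probability at least $1-\varepsilon$. As $\sum_ih_i^2\le Th$, Theorem \ref{thm:cond} follows from \eqref{eq:cond}.
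\end{proof}

\subsection{Proof of Theorem \ref{thm:strong}}\label{sec:proof-strong}

We use the Burkholder--Davis--Gundy (BDG) inequality: for $p\ge2$ and a martingale $N$ with $N_0=0$, in discrete or continuous time, $\|\sup|N|\|_{L^p}\le C_p\|[N]^{1/2}\|_{L^p}$, where $[N]$ is the total quadratic variation; see \cite{Burk} and \cite[Section 1.7]{Mao}.

\begin{proof}[Proof of Theorem \ref{thm:strong}]
Put $\beta(s,x,z)=b(s,x,\phi(s,x,z))$. By \hyp{H6}, $\beta$ is uniformly Lipschitz in $x$, and $|\beta|\le C(1+|x|+|\phi(0,0,z)|)$. So $\tilde b=\E[\beta(\cdot,\cdot,\xi_0)]$ is Lipschitz in $x$ with linear growth. The usual estimates for such SDEs \cite[Section 2.4]{Mao} give $\|\aX_s\|_{L^p}\le C$ and $\|\aX_s-\aX_r\|_{L^p}\le C|s-r|^{1/2}$.

As in \cite{JOZ}, we measure the sampling fluctuation along $\aX$. Put
\[
U_s=\beta(s,\aX_s,\xi_i)-\tilde b(s,\aX_s)\quad\text{for }s\in[t_i,t_{i+1}),\qquad Z_t=\int_0^tU_s\,\dd s .
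\]
Let $\eta_i=\int_{t_i}^{t_{i+1}}|U_s|\,\dd s$ and $S=(\sum_i\eta_i^2)^{1/2}$. Since $\|U_s\|_{L^p}\le C$, Minkowski's inequality gives
\[
\|S\|_{L^p}^2\le\sum_i\|\eta_i\|_{L^p}^2\le C\sum_ih_i^2\le CTh .
\]
As $\aX$ depends only on $W$, the sequence $(Z_{t_i})_i$ is a martingale for the filtration $\sigma(W,\xi_0,\dots,\xi_{i-1})$. Its quadratic variation is at most $S^2$. Moreover, $\sup_t|Z_t|\le\max_i|Z_{t_i}|+S$. The BDG inequality therefore gives
\begin{equation}\label{eq:Z}
\Big\|\sup_{t\le T}|Z_t|\Big\|_{L^p}\le C\|S\|_{L^p}\le Ch^{1/2}.
\end{equation}

Subtracting \eqref{eq:agg} from \eqref{eq:sampled}, we obtain
\[
X_t-\aX_t=Z_t+\int_0^tB_s\,\dd s+\int_0^t\big(\sigma(s,X_s)-\sigma(s,\aX_s)\big)\dd W_s ,
\]
where $B_s=b(s,X_s,a_i)-\beta(s,\aX_s,\xi_i)$ on $[t_i,t_{i+1})$. By \hyp{H6},
\[
|B_s|\le C\Big(\sup_{r\le s}|X_r-\aX_r|+h^{1/2}+|\aX_s-\aX_{t_i}|\Big).
\]
Let $\zeta_k$ be the first time that $|X-\aX|=k$, and put $e_k(t)=\E[\sup_{s\le t\wedge\zeta_k}|X_s-\aX_s|^p]\le k^p$. By \eqref{eq:Z} and the BDG and H\"older inequalities,
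\[
e_k(t)\le Ch^{p/2}+C\int_0^te_k(s)\,\dd s ,
\]
with $C$ independent of $k$. Gr\"onwall's inequality and the limit $k\to\infty$ prove the first assertion.

For the uniform grid, Markov's inequality now gives $\PP(\sup_t|X_t-\aX_t|>n^{-1/2+\varepsilon})\le C_pn^{-p\varepsilon}$. Choosing $p\ge 2$ with $p\varepsilon>1$, we obtain the second assertion from the Borel--Cantelli lemma.
\end{proof}

\end{document}
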